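\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary lower bound for quantum-inspired finite-element solvers of the high-dimensional Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum-inspired classical algorithms access a linear system by querying and sampling its entries. Wang, Adler, and Hu recently showed that such algorithms need $\Omega(\epsilon^{-2d}/(d\log\epsilon^{-1}))$ accesses to solve a least-squares form of the $d$-dimensional finite-element Poisson problem with mesh size of order $\epsilon$. Their proof rests on the communication complexity of multiparty Set-Disjointness. In this paper, we give a short proof that uses no external result. Exchanging a few rows of the matrix places a peak in the solution, there are many disjoint ways to do so, and each access can detect at most one of them. The argument applies to the same inputs, allows a constant sampling error, and gives the stronger bound $\Omega(\epsilon^{-2d})$, which is optimal for these inputs.
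\end{abstract}

\section{Introduction}
Consider the Poisson equation in $d$ dimensions with pure Neumann boundary conditions,
\begin{equation}\label{eqn:Poisson}
-\Delta u=f \ \text{ in } \mathcal{D}=(0,1)^d,\qquad \frac{\partial u}{\partial \nu}=0\ \text{ on }\partial\mathcal{D}.
\end{equation}
The finite-element method (FEM), with linear elements on a uniform mesh of size comparable to a tolerance $\epsilon$, replaces \eqref{eqn:Poisson} by a linear system
\begin{equation}\label{eqn:Au=f}
A\bm{u}=\bm{f}
\end{equation}
with $N=\Theta(\epsilon^{-d})$ unknowns. The exponential growth of $N$ with $d$ has motivated the use of quantum linear solvers \cite{HHL,MP}, which prepare a state proportional to $\bm{u}$ instead of listing its entries. Their classical analogues are the \emph{quantum-inspired} algorithms \cite{Tang,Chia,SM}, which receive sampling and query ($SQ$) access to the input and produce samples from the solution.

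Wang, Adler, and Hu \cite{WAH} studied whether these classical algorithms can avoid the exponential dependence on $d$. After analyzing randomized coordinate descent, they prove their main theorem, which applies to every algorithm in the $SQ$ model. They present \eqref{eqn:Au=f} as the normal equations of a least-squares problem with matrix $BG$ and right-hand side $\bm{b}$, where $G$ is the discrete gradient and $B^TB=I$. The theorem \cite[Theorem~4.9]{WAH} states that any quantum-inspired solver needs
\begin{equation}\label{eqn:WAH}
\Omega\left(\frac{\epsilon^{-2d}}{d\log(\epsilon^{-1})}\right)
\end{equation}
calls to $SQ(BG)$ and $SQ(\bm{b})$. The proof follows the method of Mande and Shao \cite{MS}. It distributes the input among many players, simulates $SQ(B)$ and $SQ(\bm{b})$ by a communication protocol, builds $SQ(BG)$ from $SQ(B)$, and invokes the lower bound of Phillips, Verbin, and Zhang \cite{PVZ} for multiparty Set-Disjointness. That bound depends in turn on the randomized lower bound for two-party disjointness. This raises the following question.

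\begin{question}\label{ques}
Can \eqref{eqn:WAH} be proved directly, for the same inputs, without communication complexity?
\end{question}

We show that it can. The obstacle to a direct argument, as pointed out in \cite{MS}, is that a sample depends on the whole input, whereas a query depends on one entry. We remove this obstacle by comparing inputs that differ only by a \emph{permutation of the rows} of $BG$. Samples for one input are then permuted samples for the other, so an algorithm notices nothing until it meets a row that has moved. A count of the rows it meets gives the lower bound $N^2/48=\Omega(\epsilon^{-2d})$.

The family of inputs is that of \cite{WAH}, which adapts \cite[Proposition~12]{MS}. The observation that a single common element of two sets produces a detectable peak in the solution also comes from these works. The counting step is the classical argument for unstructured search, in the form used by Nisan \cite{Nisan} for block sensitivity; see also \cite{BdW}. For other matrices, $SQ$ lower bounds without communication are known. Gr{\o}nlund and Larsen \cite{GL} reduce from oracle problems, and Chakrabarti et al.\ \cite{CHKO} hide the input in signs so that samples reveal nothing. In the family of \cite{WAH}, the information lies in the positions of the nonzero entries, and samples do reveal it. Our contribution is to find within this family a set of row exchanges to which the classical count applies.

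Section~\ref{sec:prelim} fixes the discretization and the access model. Section~\ref{sec:lower} describes the inputs and proves the lower bound, and Section~\ref{sec:conclusions} discusses its scope.

\section{Preliminaries}\label{sec:prelim}
We begin with notation, and then describe the stiffness matrix and the operations available to an algorithm.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The indicator vector of a set $S$ is $\bm{1}_S$, and $\bm{1}$ is the all-ones vector. A \emph{sample from} a nonzero vector $\bm{x}$ is a random index that equals $i$ with probability $\bm{x}(i)^2/\|\bm{x}\|^2$.

\subsection{The FEM System}
Let $1/h$ be a positive integer. The uniform grid of spacing $h$ on $[0,1]^d$ is a connected bipartite graph with $N=(1+1/h)^d$ nodes and $M$ axis-parallel edges. As in \cite{WAH}, the mesh is tied to the tolerance by $N=\Theta(\epsilon^{-d})$.

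In the standard (Kuhn) triangulation of the grid, each simplex $K$ has exactly one edge parallel to each axis. The partial derivatives of a linear function on $K$ are its difference quotients along these edges. Hence the stiffness matrix is
\begin{equation}\label{eqn:G}
A=h^{d-2}G^TG,\qquad (G\bm{u})(e)=\sqrt{w_e}\,\bigl(\bm{u}(x)-\bm{u}(y)\bigr)\quad\text{for each edge } e=(x,y),
\end{equation}
where $w_e=h^{-d}\sum_{K\supset e}|K|$. These weights equal $1$ away from the boundary, and \cite{WAH} takes all of them to be $1$. Our proof holds for any positive weights, so it covers both conventions. The null space of $G\in\mathbb{R}^{M\times N}$ consists of the constant vectors.

\subsection{Sampling and Query Access}
We use the access model of \cite{Chia,MS,WAH}.

\begin{definition}[$SQ$ access]\label{def:SQ}
A call to $SQ(\bm{b})$ returns a chosen entry of the vector $\bm{b}$, its norm, or a sample from it. For a matrix $C$, a call to $SQ(C)$ does one of the following:
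\begin{itemize}
\item[(a)] given a row index $i$, it returns a chosen entry of $C(i,:)$, the norm of $C(i,:)$, or a sample from $C(i,:)$;
\item[(b)] it returns a random row index, equal to $i$ with probability $\|C(i,:)\|^2/\|C\|_F^2$;
\item[(c)] it returns $\|C\|_F$.
\end{itemize}
Samples are independent, and sampling from a zero row returns a fixed failure symbol. In cases (a) and (b), we say that the call \emph{touches} row $i$.
\end{definition}

A quantum-inspired classical algorithm is a randomized, adaptive algorithm that accesses its input only through such calls. Only the calls are counted. In particular, the algorithm may know $G$ and may construct any preconditioner from it at no cost.

\section{A Lower Bound for Quantum-inspired FEM}\label{sec:lower}
In this section, we first recall the inputs of \cite{WAH} and compute their solutions. We then bound the cost of locating a peak in the solution and deduce the theorem.

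\subsection{The Least-Squares Problem}
Fix an independent set $\{v_1,\dots,v_k\}$ of the grid graph, with $k\geq2$, and a positive even integer $n=2r$. An input is specified by sets $S_1,\dots,S_k\subset[n]$ of size $r$. (All sizes $\Theta(n)$ are allowed in \cite{WAH}; restricting the inputs only strengthens a lower bound.) Let $\overline{\bm{t}}_j=\bm{1}_{S_j}/\sqrt{r}$. Each edge $e$ contains at most one $v_j$, so we may define vectors $\bm{\beta}_e,\bm{b}_e\in\mathbb{R}^n$ by
\begin{equation}\label{eqn:blocks}
(\bm{\beta}_e,\ \bm{b}_e)=
\begin{cases}
\bigl(\bm{1}_{\{1\}},\ G(e,v_1)\,\bm{1}_{\{1\}}\bigr) & \text{if } v_1\in e,\\[2pt]
\bigl(\overline{\bm{t}}_j,\ n\,G(e,v_j)\,\overline{\bm{t}}_1\bigr) & \text{if } v_j\in e,\ j\geq2,\\[2pt]
\bigl(\bm{1}/\sqrt{n},\ \bm{0}\bigr) & \text{otherwise.}
\end{cases}
\end{equation}
Let $B\in\mathbb{R}^{Mn\times M}$ be block diagonal with the columns $\bm{\beta}_e$ as its blocks, and let $\bm{b}\in\mathbb{R}^{Mn}$ have blocks $\bm{b}_e$. The rows of $BG$ are indexed by pairs $(e,\ell)$ with $\ell\in[n]$, and
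\begin{equation}\label{eqn:rows}
(BG)\bigl((e,\ell),:\bigr)=\bm{\beta}_e(\ell)\,G(e,:).
\end{equation}
The algorithm is given $SQ(BG)$ and $SQ(\bm{b})$ for the problem
\begin{equation}\label{eqn:LS}
\min_{\bm{u}\in\mathbb{R}^N}\ \tfrac12\|BG\bm{u}-\bm{b}\|^2.
\end{equation}

The $\bm{\beta}_e$ are unit vectors, so $B^TB=I$. Thus the normal equations of \eqref{eqn:LS} are the FEM system \eqref{eqn:Au=f} with $\bm{f}=h^{d-2}G^TB^T\bm{b}$. Evaluating $\bm{\beta}_e^T\bm{b}_e$ in the three cases of \eqref{eqn:blocks} gives $B^T\bm{b}=G\bm{u}^*$, where
\begin{equation}\label{eqn:solution}
\bm{u}^*=\bm{1}_{\{v_1\}}+2\sum_{j=2}^k|S_1\cap S_j|\,\bm{1}_{\{v_j\}}.
\end{equation}
The solutions are therefore $\bm{u}^*$ plus a constant. The task in \cite{WAH} is to sample from $\bm{u}^*$. We also accept approximate samples, as well as samples from the solution of mean zero, which is $A^+\bm{f}$.

\begin{definition}\label{def:solve}
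An algorithm \emph{solves} \eqref{eqn:LS} if, on every input, it outputs a node whose distribution is within total variation distance $1/3$ of that of a sample from $\bm{u}^*$, or of a sample from $A^+\bm{f}$.
\end{definition}

\subsection{A Complexity Lower Bound}
The \emph{base input} is
\[
S_1=\{1,\dots,r\},\qquad S_2=\dots=S_k=\{r+1,\dots,2r\}.
\]
For $2\leq j\leq k$ and $\ell\in[r]$, \emph{input $(j,\ell)$} is obtained from it by replacing the element $r+\ell$ of $S_j$ with $\ell$. By \eqref{eqn:solution}, its solution has a peak at $v_j$:
\begin{equation}\label{eqn:peak}
\bm{u}^*=\bm{1}_{\{v_1\}}+2\cdot\bm{1}_{\{v_j\}}.
\end{equation}
The next lemma shows that this peak is expensive to find.

\begin{lemma}\label{lem:peak}
Suppose that, for every $(j,\ell)$, an algorithm outputs $v_j$ with probability at least $p$ on input $(j,\ell)$. Then its expected number $T$ of calls on the base input satisfies
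\[
T\geq r\bigl(p(k-1)-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $C$ be the matrix $BG$ of the base input, and let $C'$ be that of input $(j,\ell)$. The two inputs have the same $\bm{b}$, because $\bm{b}$ depends only on $S_1$. By \eqref{eqn:blocks} and \eqref{eqn:rows}, we have $C'(i,:)=C(\pi(i),:)$, where $\pi$ exchanges $(e,\ell)$ with $(e,r+\ell)$ for each edge $e$ at $v_j$ and fixes all other row indices. The set of moved indices is
\[
R_{j,\ell}=\{(e,\ell),\ (e,r+\ell)\ :\ v_j\in e\}.
\]
These sets are pairwise disjoint, since no edge contains two of the $v_j$.

Because $\pi=\pi^{-1}$, a call to $SQ(C')$ is simulated exactly by one call to $SQ(C)$. In case (a) of Definition~\ref{def:SQ}, apply $\pi$ to the requested row index. In case (b), apply $\pi$ to the returned row index. In case (c), change nothing. Now run the algorithm on the base input and, through this simulation, on input $(j,\ell)$, using the same randomness for the algorithm and the oracles in both runs. As long as the base run touches no row in $R_{j,\ell}$, the two runs make the same calls and receive the same answers. If it never touches one, they have the same output. Hence
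\[
p\ \leq\ \mathbb{P}(\text{the base run touches a row in } R_{j,\ell})+\mathbb{P}(\text{the base run outputs } v_j).
\]

Sum this inequality over the $r(k-1)$ pairs $(j,\ell)$. The first terms add up to at most $T$, since each call touches at most one row and the sets $R_{j,\ell}$ are disjoint. The second terms add up to at most $r$, since the base run has only one output. Therefore $p\,r(k-1)\leq T+r$.
\end{proof}

It remains to check that a solver finds the peak and to choose $k$.

\begin{theorem}[Lower bound for quantum-inspired FEM]\label{thm:main}
Let $N\geq18$. Any quantum-inspired classical algorithm that solves \eqref{eqn:LS} makes at least $n(k-4)/6$ calls to $SQ(BG)$ and $SQ(\bm{b})$, in expectation on the base input and hence also in the worst case. In particular, for an independent set of maximum size and any even $n\geq k$, the number of calls is at least
\[
\frac{N^2}{48}=\Omega(\epsilon^{-2d}).
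\]
\end{theorem}

\begin{proof}
On input $(j,\ell)$, the solution $\bm{u}^*$ is given by \eqref{eqn:peak}, and $A^+\bm{f}=\bm{u}^*-(3/N)\bm{1}$. Both vectors have squared norm at most $5$ and an entry of at least $2-3/N\geq11/6$ at $v_j$. A sample from either one thus equals $v_j$ with probability at least $121/180>2/3$, and the algorithm outputs $v_j$ with probability at least $1/3$. Lemma~\ref{lem:peak} with $p=1/3$ gives $T\geq n(k-4)/6$.

Since the grid graph is bipartite, an independent set of maximum size has $k\geq N/2\geq9$. For $n\geq k$, it follows that $n(k-4)/6\geq k^2/12\geq N^2/48$.
\end{proof}

In \cite{WAH}, $k$ is taken as large as possible and $n=\Theta(k)$ with $n\geq3200k$. Theorem~\ref{thm:main} with $n=3200k$ therefore yields \eqref{eqn:WAH} for the same inputs, and removes the factor $d\log(\epsilon^{-1})$.

\begin{remark}[Sharpness]\label{rem:sharp}
For $j\geq2$ and any edge $e$ at $v_j$, the $n$ entries $(BG)((e,\ell),v_j)$ reveal $S_j$, and the $n$ entries of $\bm{b}_e$ reveal $S_1$. Thus $kn$ calls determine $\bm{u}^*$. For $N\geq 18$ and $k\geq5$, the complexity of \eqref{eqn:LS} is consequently $\Theta(kn)$, which is $\Theta(\epsilon^{-2d})$ for the parameters above.
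\end{remark}

\begin{remark}[Approximate solutions]
Definition~\ref{def:solve} includes the usual guarantee on the relative error. Let $\bm{u}$ be $\bm{u}^*$ or $A^+\bm{f}$, let $\widetilde{\bm{u}}\neq\bm{0}$, and let $\bm{x}$ and $\bm{y}$ be the unit vectors in their directions. By the Cauchy--Schwarz inequality, the total variation distance between samples from $\bm{u}$ and $\widetilde{\bm{u}}$ is
\[
\frac12\sum_i|\bm{x}(i)^2-\bm{y}(i)^2|\leq\frac12\|\bm{x}-\bm{y}\|\,\|\bm{x}+\bm{y}\|=\sqrt{1-(\bm{x}^T\bm{y})^2}\leq\frac{\|\bm{u}-\widetilde{\bm{u}}\|}{\|\bm{u}\|}.
\]
The last step holds because the square root is the distance from $\bm{x}$ to the line through $\bm{0}$ and $\widetilde{\bm{u}}$. Hence Theorem~\ref{thm:main} applies to any algorithm that, with probability at least $5/6$, computes or samples from a vector $\widetilde{\bm{u}}$ of relative error at most $1/6$.
\end{remark}

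\section{Conclusions}\label{sec:conclusions}
We have answered Question~\ref{ques} affirmatively. The lower bound of Wang, Adler, and Hu follows from two elementary properties of $SQ$ access: it is compatible with permutations of the rows, and each call touches at most one row. The resulting bound matches the cost of reading all of the sets $S_j$, up to a constant factor.

Like the original theorem, Theorem~\ref{thm:main} concerns access to the least-squares data $BG$ and $\bm{b}$. The exponent $2d$ depends on this presentation, since $N$ queries would determine the system if the entries of $\bm{f}$ were available directly. We claim no lower bound for access through $SQ(A)$ and $SQ(\bm{f})$. A comparison with quantum solvers would also require a quantum upper bound for the same least-squares inputs, which we have not considered here.

\begin{thebibliography}{99}

\bibitem{BdW}
H.~Buhrman and R.~de~Wolf, \emph{Complexity measures and decision tree complexity: a survey}, Theoret. Comput. Sci., 288 (2002), pp.~21--43.

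\bibitem{CHKO}
S.~Chakrabarti, D.~Herman, J.~L.~Kim, and G.~Ozgul, \emph{The quartic gap between quantum and dequantized algorithms for linear algebra is tight}, arXiv:2610.42069, 2026.

\bibitem{Chia}
N.-H.~Chia, A.~Gily\'en, T.~Li, H.-H.~Lin, E.~Tang, and C.~Wang, \emph{Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning}, in Proceedings of the 52nd ACM Symposium on Theory of Computing, 2020, pp.~387--400.

\bibitem{GL}
A.~Gr{\o}nlund and K.~G.~Larsen, \emph{An exponential separation between quantum and quantum-inspired classical algorithms for linear systems}, arXiv:2411.02087, 2024.

\bibitem{HHL}
A.~W.~Harrow, A.~Hassidim, and S.~Lloyd, \emph{Quantum algorithm for linear systems of equations}, Phys. Rev. Lett., 103 (2009), 150502.

\bibitem{MS}
N.~S.~Mande and C.~Shao, \emph{Lower bounds for quantum-inspired classical algorithms via communication complexity}, Quantum, 9 (2025); arXiv:2402.15686.

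\bibitem{MP}
A.~Montanaro and S.~Pallister, \emph{Quantum algorithms and the finite element method}, Phys. Rev. A, 93 (2016), 032324.

\bibitem{Nisan}
N.~Nisan, \emph{CREW PRAMs and decision trees}, SIAM J. Comput., 20 (1991), pp.~999--1007.

\bibitem{PVZ}
J.~M.~Phillips, E.~Verbin, and Q.~Zhang, \emph{Lower bounds for number-in-hand multiparty communication complexity, made easy}, in Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms, 2012, pp.~486--501.

\bibitem{SM}
C.~Shao and A.~Montanaro, \emph{Faster quantum-inspired algorithms for solving linear systems}, ACM Trans. Quantum Comput., 3 (2022); arXiv:2103.10309.

\bibitem{Tang}
E.~Tang, \emph{A quantum-inspired classical algorithm for recommendation systems}, in Proceedings of the 51st ACM Symposium on Theory of Computing, 2019, pp.~217--228.

\bibitem{WAH}
X.~Wang, J.~H.~Adler, and X.~Hu, \emph{Quantum-inspired methods for finite-element discretizations of the high-dimensional Poisson equation}, arXiv:2607.06533, 2026.

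\end{thebibliography}
\end{document}
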